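# One-Sided Matrix Completion When Some Rows Are Sampled More Often

Claude

*Autonomous unpublished manuscript*

## Abstract

One-sided matrix completion asks for the second-moment matrix $T=M^\top M/n$ of a tall $n\times d$ matrix $M$ that is observed in a few entries per row. When every entry is revealed with probability $C/d$, known estimators reach error $\epsilon$ from $O(\epsilon^{-2}d\log d)$ rows at fixed rank. We ask what happens when row $i$ has its own unknown rate $p_i\ge C/d$, which may depend on the row. This only adds observations, yet no number of rows polynomial in $d$ and $1/\epsilon$ suffices.

We determine the minimax risk, including its leading constant. For entries in $[-1,1]$, spectral loss $\|\widetilde T-T\|/d$, and $\log^2 n\le d\le n^{1-\gamma}$, it is
$$(4+o(1))\sqrt{C\log n}\,\exp\big(-2\sqrt{C\log n}\big).$$
The value is the same for rank-two matrices and for arbitrary matrices, and an explicit polynomial-time estimator attains it. If the diagonal of $T$ stably determines $T$ within the row span, the risk falls by exactly the factor $4\sqrt{C\log n}$. The row span itself can still be estimated at the usual rate. Finally, the risk remains $n^{-\Theta(1/\log\log n)}$ even when all rates are within a fixed factor of one another.

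## 1 Introduction

Classical matrix completion recovers a low-rank matrix from a uniformly random set of entries (Candès and Recht, 2009). With fewer entries per row than the rank, the matrix is out of reach, but $T=M^\top M/n$ is not. Cao, Liang and Valiant (2023) estimate $T$ from two entries per row. Zhang, Zhang, Nguyen and Lan (2026) treat the case where each entry is seen with probability $C/d$. They show that the Hájek estimator, which averages each product over the rows in which it is seen, is exactly unbiased.

Both analyses assume that all rows are equally active. In a ratings panel, some users rate far more items than others, and their tastes need not be typical. Zhang et al. simulate this "snowball" effect by multiplying $C/d$ by a row-dependent factor. They find that the Hájek estimator still improves on Horvitz–Thompson weighting, but their theory does not cover the experiment.

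In this paper, we ask how accurately *any* method can estimate $T$ under such sampling. Row $i$ is observed at an unknown rate $p_i$, and we assume only that $p_i\ge C/d$. Two observations locate the difficulty.

1. A constant fraction of the rows may show fewer than two entries. These rows count toward $T$ but reveal no product of two columns. Their contribution has to be extrapolated from more active rows.
2. Extrapolation uses large weights of both signs. Applied to all $d^2$ entries, these weights amplify noise that already grows with $d$.

For the first issue, we weight each row by a function of its number of observed entries, and we find the best trade-off between bias and variance up to a factor $1+o(1)$. For the second, we learn a subspace without weights and extrapolate only inside it.

**Table 1.** Error in estimating $T$ for fixed $C$. The first two rows are Frobenius upper bounds, at fixed conditioning and in the normalizations of those papers. The others are minimax risks for $\log^2n\le d\le n^{1-\gamma}$.

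| Sampling | Matrices | Error | Reference |
|---|---|---|---|
| Two entries per row | rank $r$ | $O(\sqrt{rd\log d/n})$ | Cao et al. |
| $p_i=C/d$ | $r$ common means | $O(\sqrt{r^5d\log d/n})$ | Zhang et al. |
| $p_i\ge C/d$ | rank two, or arbitrary | $(4+o(1))\sqrt{C\log n}\,e^{-2\sqrt{C\log n}}$ | Theorem 3.2 |
| $p_i\ge C/d$ | determined by the diagonal | $(1+o(1))\,e^{-2\sqrt{C\log n}}$ | Theorem 3.4 |
| $C/d\le p_i\le C'/d$ | rank one, or arbitrary | $n^{-\Theta(1/\log\log n)}$ | Theorem 4.4 |

**Summary of contributions.**

1. We find the exact asymptotic minimax risk under unknown row rates. The estimator needs no assumption on rank, conditioning or the distribution of the rows.
2. We measure exactly what rows with a single entry are worth, and show that the answer depends on the row span.
3. We show that any fixed amount of unknown heterogeneity rules out polynomial rates for $T$, although not for its range.

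The results are asymptotic, and we report no experiments. The floor $C$ is assumed known, and the rate is constant along each row.

**Organization.** Section 2 sets up the problem, and Section 3 gives the estimator and its guarantees. Section 4 explains the proofs and an extension. Sections 5 and 6 discuss related work and open questions. Complete proofs are in Appendices A–D.

## 2 Preliminaries and Notations

Let $M\in[-1,1]^{n\times d}$ have rows $M_1,\dots,M_n\in\mathbb R^d$. Fix $C>0$ and put $p_0=C/d$. Each row has an unknown rate $p_i\in\mathcal P=[p_0,p_{\max}]$, where $p_{\max}=1$ except in Theorem 4.4. Entry $(i,j)$ is observed with probability $p_i$, independently of all others. We see these entries and the mask $I\in\{0,1\}^{n\times d}$. Let $N_i=\sum_jI_{ij}$.

For a class $\mathcal M$ of matrices, the minimax risk is
$$R(\mathcal M)=\inf_{\widetilde T}\ \sup_{M\in\mathcal M,\ p\in\mathcal P^n}\ \frac1d\,\mathbb E\|\widetilde T-T\| .$$
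Let $\mathcal M_r(\sigma)$ consist of the matrices of rank at most $r$ for which every nonzero eigenvalue of $T/d$ is at least $\sigma$.

The Hájek estimator is $\widehat T_{jj'}=\sum_iM_{ij}M_{ij'}I_{ij}I_{ij'}/(I^\top I)_{jj'}$. Unequal rates change what it estimates.

**Claim 2.1.** *Suppose all $p_i<1$, and put $o_i=p_i^2/(1-p_i^2)$. For $j\ne j'$,*
$$\mathbb E\big[\widehat T_{jj'}\mid (I^\top I)_{jj'}=1\big]=\frac{\sum_io_iM_{ij}M_{ij'}}{\sum_io_i}.$$

Indeed, row $i$ is the only row showing both columns with probability $o_i\prod_l(1-p_l^2)$.

For example, take orthogonal sign vectors $u,v$. Let half the rows equal $u$, with rate $p_0$, and half equal $v$, with rate $2p_0$. When $n\ll d^2$, almost every nonzero off-diagonal count is one. The estimator then targets $\frac15uu^\top+\frac45vv^\top$ as $d\to\infty$, and this matrix is at distance $0.3d$ from $T$.

**Estimators.** We give weight $w_k\in\mathbb R$ to a row with $k$ observed entries. Let $\beta_k(p)=\binom dkp^k(1-p)^{d-k}$. The mean weight at rate $p$ is $h_w(p)=\sum_{k=0}^dw_k\beta_k(p)$, which we would like to be one. Define
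$$B(w)=\max_{p\in\mathcal P}|1-h_w(p)|,\qquad V(w)=\max_{p\in\mathcal P}\Big(\sum_kw_k^2\beta_k(p)\Big)^{1/2}.$$
If a row needs $m\in\{1,2\}$ entries to be useful, the best trade-off is
$$\mathcal E_m(\eta)=\min\{B(w)+\eta V(w):\ w_k=0\text{ for }k<m\}.\tag{1}$$
Taking $w=0$ shows that $\mathcal E_m\le1$. The admissible $h_w$ are exactly the polynomials of degree at most $d$ that are divisible by $p^m$.

**Notations.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\|g\|_{\mathcal P}=\max_{\mathcal P}|g|$, and $P^\perp=\mathrm{Id}-P$. Put
$$X_i=M_iM_i^\top/d,\qquad \Theta=T/d=\frac1n\sum_iX_i,\qquad \rho=\sqrt{d\log(2d)/n}.$$
Each $X_i$ is positive semidefinite with trace at most one. We assume $\rho\le1$. Let $c_0=\Pr[\mathrm{Bin}(d,p_0)\ge2]$, which tends to $1-(1+C)e^{-C}>0$. Limits are taken as $n,d\to\infty$, and implied constants may depend on the fixed parameters $C,C',r,\sigma,K,\gamma$.

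## 3 Estimation and Recovery Guarantees

The estimator uses half the rows to find a subspace and the other half to extrapolate.

> **Algorithm 1: Count-weighted estimation of $T$**
>
> **Input:** The observed entries. **Require:** Integers $1\le r_1\le r_2$, and weights $w,w'$ that vanish at $k=0,1$.
>
> 1. If $N_i\ge2$, draw a uniform ordered pair $(j,j')$ of distinct observed columns of row $i$. With probability $1/d$, reset $j'=j$. Set $Y_i=\frac d2M_{ij}M_{ij'}(e_je_{j'}^\top+e_{j'}e_j^\top)$. If $N_i<2$, set $Y_i=0$.
> 2. Draw independent fair coins $\xi_i\in\{0,1\}$ and form $S=\frac2n\sum_i(1-\xi_i)Y_i$.
> 3. For $a=1,2$, let $P_a$ project onto the top $\min(r_a,d)$ eigenvectors of $S$.
> 4. Set $A_w=\frac2n\sum_i\xi_iw_{N_i}Y_i$ and $\alpha_w=\frac2n\sum_i\xi_iw_{N_i}$. Define $A_{w'}$ likewise.
> 5. **Return** $\widetilde T=d\,\widetilde\Theta$, where
> $$\widetilde\Theta=P_1A_wP_1+\tfrac12(1-\alpha_w)P_1+\big(P_2A_{w'}P_2-P_1A_{w'}P_1\big).$$

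The unweighted matrix $S$ is biased, but its mean has the correct range. Unequal rates therefore leave the rate for the row span intact.

**Lemma 3.1.** *Let $M\in\mathcal M_r(\sigma)$, and let $\Pi$ project onto its row span. Let $P$ project onto those of the top $r$ eigenvectors of $S$ whose eigenvalues are at least $c_0\sigma/2$. For all rates in $\mathcal P$,*
$$\mathbb E\|P-\Pi\|\le 6\rho/(c_0\sigma).$$

### 3.1 The Minimax Risk

For $x\ge0$, let $\psi(x)=\sup_{s\ge0}(xs-\log\cosh s)$. This is infinite for $x>1$, and on $[0,1]$ it equals
$$\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x).$$
Define
$$J(y)=\max\{x\in[0,1]:\psi(x)\le y\},\qquad \theta=2\sqrt{Cd}\;J\Big(\frac{\log n}{2d}\Big).$$
We always have $\theta\le2\sqrt{C\min(d,\log n)}$. Since $\psi(x)=x^2/2+O(x^4)$ and $\psi(1)=\log2$,
$$\theta=2\sqrt{C\log n}+o(1)\ \text{ if } d\gg\log^{3/2}n,\qquad \theta=2\sqrt{Cd}\ \text{ if } n\ge4^d.$$

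**Theorem 3.2.** *Let $\mathcal P=[C/d,1]$ and $\mathcal M_2(1/4)\subseteq\mathcal M\subseteq[-1,1]^{n\times d}$. Then*
$$(2-o(1))\,\theta e^{-\theta}\le R(\mathcal M)\le(2+o(1))\,\theta e^{-\theta}+O(\sqrt\rho).$$
*If also $\mathcal M\subseteq\mathcal M_r(\sigma)$, the last term improves to $O(\rho)$. In either case, if $d\le n^{1-\gamma}$ for a fixed $\gamma>0$, then*
$$R(\mathcal M)=(2+o(1))\,\theta e^{-\theta}.$$

For large $n$ and $d$, error $\epsilon$ therefore requires
$$n\ge\exp\Big(\frac{\log^2(1/\epsilon)}{4C}\Big)\qquad\text{and}\qquad d\ge\frac{\log^2(1/\epsilon)}{4C}.$$
Beyond $4^d$ rows, the risk stops improving to leading order. At fixed rank, the Frobenius risk has the same order, because the estimator used in that case has rank at most $r$.

*Algorithmic implications.* Appendix B.3 gives explicit weights that attain the upper bound. They can be computed with polynomially many arithmetic operations in $d$. The remaining work is one eigendecomposition and a few matrix sums and products.

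### 3.2 The Value of Single Entries

A row with one entry gives direct information only about the diagonal of $T$. This becomes useful if, once the row span is known, the diagonal determines the rest.

**Assumption 3.3.** For every symmetric $A$ with $\|A\|\le1$, there is a diagonal $D$ with $\|D\|\le K$ and $\Pi A\Pi=\Pi D\Pi$.

The assumption holds with $K=1$ in rank one. For fixed $r$, a uniformly random $r$-dimensional span satisfies it with $K=K(r)$, with probability tending to one (Appendix C). It fails if the span contains nonparallel sign vectors $u,v$, because $uu^\top-vv^\top$ has zero diagonal.

**Theorem 3.4.** *Fix $r\ge1$, $0<\sigma\le1/4$ and $K\ge1$. Let $\mathcal D$ consist of the matrices in $\mathcal M_r(\sigma)$ that satisfy Assumption 3.3. If $\mathcal P=[C/d,1]$ and $d\le n^{1-\gamma}$, then*
$$R(\mathcal D)=(1+o(1))\,e^{-\theta}.$$

**Remark 3.5.** The hard instances for Theorem 3.2 have entries $\pm1$ and four distinct rows, which may be disclosed to the estimator. Only their proportions and rates are unknown. The common means model of Zhang et al. draws the means with equal probabilities, so the lower bound does not apply if those probabilities are known.

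## 4 Proof Techniques and Extensions

### 4.1 Main Proof Ideas

We reduce the matrix problem to (1) in both directions without losing a constant factor. We then evaluate (1).

*From weights to an estimator.* The bias of the leading block is an average of the matrices $(1-h_w(p_i))P_1(X_i-\frac12\mathrm{Id})P_1$. Its norm is at most $B(w)/2$, where the factor $1/2$ comes from the centering term in step 5. The outer block has a higher dimension and needs smaller weights. Their larger bias is harmless because little of $\Theta$ lies there.

**Lemma 4.1.** *Let $w,w'$ attain $\mathcal E_2$ at $\eta=10r_1/\sqrt n$ and $\eta'=r_2\sqrt{r_1/n}$, respectively. For every $M\in[-1,1]^{n\times d}$ and all rates in $\mathcal P$,*
$$\mathbb E\|\widetilde\Theta-\Theta\|\le\tfrac12\mathcal E_2(\eta)+O\big(r_1^{-1/2}\mathcal E_2(\eta')+r_2^{-1/2}+\sqrt\rho\big).$$

*From weights to a lower bound.* The dual of (1) is a signed measure on rates. Its positive and negative parts describe two types of rows. The types have different frequencies, but almost the same expected number of rows with $k$ entries for each $k\ge m$.

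**Lemma 4.2.** *Let $m\in\{1,2\}$, and suppose $E=\mathcal E_m\big(1/(\sqrt n\log n)\big)\to0$. Then*
$$R(\mathcal M_m(1/4))\ge(\tfrac12-o(1))E-2n^{-1/4}.$$

*The best weights.* For $m=1$, we take $1-h_w$ to be a Chebyshev polynomial. For $m=2$, its derivative at zero must also vanish, and we correct it using a Blaschke factor. A contour integral proves both choices asymptotically optimal.

**Lemma 4.3.** *Let $\mathcal P=[C/d,1]$ and $\theta_\ell=2\sqrt{Cd}\,J(\ell/(2d))$. As $d,\ell\to\infty$,*
$$\mathcal E_m(e^{-\ell/2})=(2+o(1))(2\theta_\ell)^{m-1}e^{-\theta_\ell},\qquad m=1,2.$$

### 4.2 Extensions

One might attribute the slow rate to a few nearly complete rows. However, the risk decays more slowly than every power of $n$ even if the rates differ by at most one percent.

**Theorem 4.4.** *Fix $C'>C$ and let $\mathcal P=[C/d,C'/d]$. Suppose $\log n\le d\le n^{1-\gamma}$ and $\mathcal M_1(1/4)\subseteq\mathcal M\subseteq[-1,1]^{n\times d}$. Then*
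$$R(\mathcal M)=\exp\Big(-(s_0+o(1))\frac{\log n}{\log\log n}\Big),\qquad s_0=\log\frac{\sqrt{C'}+\sqrt C}{\sqrt{C'}-\sqrt C}.$$

## 5 Related Work

The closest results on one-sided completion are those of Cao et al. (2023) and Zhang et al. (2026). Cai et al. (2021) estimate subspaces of unbalanced matrices under uniform sampling. Zhu, Wang and Samworth (2022) allow heterogeneous masks that are independent of the data. Ma and Chen (2019) estimate unknown sampling probabilities from the mask, which cannot be done consistently for a row with a bounded expected number of entries. Cheng and Ge (2018) study full completion when an adversary reveals extra entries. There the obstacle is algorithmic, whereas here extra entries change the statistical limit.

Drawing one member from each cluster to remove size bias is due to Hoffman, Sen and Weinberg (2001). Step 1 of Algorithm 1 applies this idea to pairs, but it does not account for rows with no pair. The difficulty of unseen units with heterogeneous detection rates is well known in capture–recapture (Link, 2003).

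Our scalar problem is closest to support size estimation. Wu and Yang (2019) use Chebyshev polynomials there and determine the logarithm of the risk up to a constant factor. We borrow their idea of count-dependent Chebyshev weights. Lemma 4.3 determines our trade-off itself up to $1+o(1)$, for every growing $d$, and with the second constraint that products require.

Lemma 4.2 adapts the duality between linear estimators and two-point bounds of Donoho and Liu (1991) and Polyanskiy and Wu (2019). Complex-analytic bounds of the kind used in Appendix D appear in Polyanskiy, Suresh and Wu (2017). Vinayak et al. (2019) bound Bernstein coefficients with a prefactor polynomial in $d$, which Lemma B.1 has to avoid. The use of Blaschke factors in extremal polynomial problems is classical (Akhiezer, 1956). Exact constants arising from a dominant bias also occur in deconvolution (Butucea and Tsybakov, 2008).

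## 6 Conclusion

Unknown row activity separates two goals of one-sided matrix completion. The row span can be estimated at the usual rate, while the second-moment matrix cannot be estimated at any polynomial rate. We found the exact asymptotic cost and an estimator that attains it.

It remains open whether the same constants hold when columns also have unknown popularities, and whether an estimator can adapt to an unknown floor $C$. We also do not know whether the term $\sqrt\rho$ in Theorem 3.2 is necessary for ill-conditioned matrices when $n$ is nearly linear in $d$.

## A Proof of Lemma 3.1

Given $N_i=k\ge2$, the observed columns form a uniform $k$-subset, whatever $p_i$ is. The pair in step 1 is therefore uniform on $\{1,\dots,d\}^2$. For any orthogonal projection $Q$,
$$Y_i^2\preceq\tfrac{d^2}2(e_je_j^\top+e_{j'}e_{j'}^\top),\qquad \|QY_iQ\|_F\le d\,\|Qe_j\|\,\|Qe_{j'}\|.$$
Thus, conditionally on $N_i=k\ge2$,
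$$\mathbb EY_i=X_i,\qquad \mathbb EY_i^2\preceq d\,\mathrm{Id},\qquad \mathbb E\|QY_iQ\|_F^2\le(\operatorname{rank}Q)^2.\tag{2}$$
In particular, $\Theta_0=\mathbb ES=\frac1n\sum_i\Pr[N_i\ge2]X_i$ satisfies $c_0\Theta\preceq\Theta_0\preceq\Theta$.

We use the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). It states that independent centered symmetric $d\times d$ matrices with $\|Z_i\|\le u$ and $\|\sum_i\mathbb EZ_i^2\|\le v$ satisfy
$$\mathbb E\Big\|\sum_iZ_i\Big\|\le\sqrt{2v\log(2d)}+\tfrac13u\log(2d).$$
For the centered summands of $S$, we can take $u=3d/n$ and $v=2d/n$. Hence
$$\varepsilon:=\|S-\Theta_0\|\quad\text{satisfies}\quad\mathbb E\varepsilon\le2\rho+\rho^2\le3\rho.\tag{3}$$
So far we have used no assumption on the rank.

Now let $M\in\mathcal M_r(\sigma)$. Then $\Theta_0$ has the same range as $\Pi$, and its nonzero eigenvalues are at least $c_0\sigma$. If $\varepsilon<c_0\sigma/2$, Weyl's inequality gives $\operatorname{rank}P=\operatorname{rank}\Pi$. Since $\Pi^\perp SP=\Pi^\perp(S-\Theta_0)P$, and $S$ has eigenvalues at least $c_0\sigma/2$ on the range of $P$,
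$$\|P-\Pi\|=\|\Pi^\perp P\|\le2\varepsilon/(c_0\sigma).$$
If $\varepsilon\ge c_0\sigma/2$, the same bound on $\|P-\Pi\|$ is trivial. Taking expectations proves the lemma. ∎

## B Proof of Theorem 3.2

Sections B.1 and B.2 prove the two reductions. Sections B.3 and B.4 evaluate the scalar problem, and Section B.5 combines the results.

### B.1 Proof of Lemma 4.1

*Truncation.* As $\operatorname{tr}\Theta_0\le1$, every eigenvalue of $S$ after the first $r_a$ is at most $1/r_a+\varepsilon$. Therefore
$$c_0P_a^\perp\Theta P_a^\perp\preceq P_a^\perp\Theta_0P_a^\perp\preceq(1/r_a+2\varepsilon)\mathrm{Id}.$$
Let $G=\frac1n\sum_ig_iX_i$ with $|g_i|\le\delta$. By Cauchy–Schwarz, $|u^\top Gv|\le\delta\sqrt{u^\top\Theta u\cdot v^\top\Theta v}$. Writing $G-P_aGP_a=P_a^\perp G+P_aGP_a^\perp$, we obtain
$$\|G-P_aGP_a\|\le2\delta t_a,\qquad t_a=\sqrt{(1/r_a+2\varepsilon)/c_0}.\tag{4}$$
By (3), $\mathbb Et_a=O(r_a^{-1/2}+\sqrt\rho)$.

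*Fluctuations.* Put $\bar A_w=\frac1n\sum_ih_w(p_i)X_i$ and $\bar\alpha_w=\frac1n\sum_ih_w(p_i)$. Condition on the coins and on the rows with $\xi_i=0$, which fixes $P_1$ and $P_2$.

By (2) and independence, $P_aA_wP_a$ deviates from its conditional mean by at most $2r_aV(w)/\sqrt n$ in root mean square Frobenius norm. The conditional mean of $A_w$ is
$$\bar A_w+\frac1n\sum_i(2\xi_i-1)h_w(p_i)X_i.$$
Since $|h_w|\le V(w)$ on $\mathcal P$, the second term has root mean square Frobenius norm at most $V(w)/\sqrt n$. The same argument applies to $\alpha_w$ and to $w'$. Thus
$$\mathbb E\|P_a(A_w-\bar A_w)P_a\|_F\le\frac{3r_aV(w)}{\sqrt n},\qquad \mathbb E|\alpha_w-\bar\alpha_w|\le\frac{3V(w)}{\sqrt n}.$$

Let $\bar\Theta$ be $\widetilde\Theta$ with barred quantities substituted. The projections are nested, so $\|P_2DP_2-P_1DP_1\|_F\le\|P_2DP_2\|_F$ for every $D$. It follows that
$$\mathbb E\|\widetilde\Theta-\bar\Theta\|\le\frac{5r_1V(w)+3r_2V(w')}{\sqrt n}=\tfrac12\eta V(w)+3r_1^{-1/2}\eta'V(w').\tag{5}$$

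*Bias.* With $G=\Theta-\bar A_{w'}$,
$$\Theta-\bar\Theta=(\Theta-P_2\Theta P_2)+\frac1n\sum_i(1-h_w(p_i))P_1\big(X_i-\tfrac12\mathrm{Id}\big)P_1+P_2(G-P_1GP_1)P_2.\tag{6}$$
By (4) and $\|X_i-\frac12\mathrm{Id}\|\le\frac12$, the three terms have norms at most $2t_2$, $\frac12B(w)$ and $2B(w')t_1$. Adding (5) and using $B(w')\le1$ proves the lemma. ∎

### B.2 Proof of Lemma 4.2

*Duality.* Put $\eta=1/(\sqrt n\log n)$. Let $\nu$ be a signed measure on $\mathcal P$ with total variation $\|\nu\|\le1$, and let $\mu$ be a probability measure on $\mathcal P$. Write $\nu_k=\int\beta_k\,d\nu$ and $\mu_k=\int\beta_k\,d\mu$. Define
$$\Phi(w;\nu,\mu)=\nu(\mathcal P)-\sum_{k\ge m}w_k\nu_k+\eta\Big(\sum_{k\ge m}w_k^2\mu_k\Big)^{1/2}.$$
Its maximum over $(\nu,\mu)$ is $B(w)+\eta V(w)$. It is continuous, convex in $w$, and concave in the vector $(\nu_k,\mu_k)_{k\le d}$, which ranges over a compact convex set. By the minimax theorem (Sion, 1958), some $(\nu,\mu)$ has $\inf_w\Phi=E$.

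The function $\Phi-\nu(\mathcal P)$ is positively homogeneous in $w$, so its finite infimum is zero. Consequently, with $0/0=0$,
$$\nu(\mathcal P)=E,\qquad \sum_{k\ge m}\nu_k^2/\mu_k\le\eta^2.\tag{7}$$

*Two priors.* Put $\nu'=(1-1/\log n)\nu$ and $\mu'=|\nu'|+(1-\|\nu'\|)\mu$. Then $\mu'$ is a probability measure that dominates both $|\nu'|$ and $\mu/\log n$. Under hypothesis $\pm$, draw $(p_i,t_i)\in\mathcal P\times\{-1,1\}$ independently, with law $\frac12(\mu'\pm t\nu')$ on $\mathcal P\times\{t\}$.

Let $M_i$ be $u_{t_i}$ times an independent fair sign, where:

- for $m=2$, the vectors $u_1,u_{-1}\in\{-1,1\}^d$ satisfy $|\langle u_1,u_{-1}\rangle|\le1$;
- for $m=1$, the vector $u_1$ is a sign vector and $u_{-1}=0$.

*The data are indistinguishable.* For $m=2$, a single observed entry is a fair sign whatever $t_i$ is. In both cases, then, the observed row can be simulated from $(N_i,\ t_i\mathbf 1[N_i\ge m])$ without knowing the hypothesis.

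The two laws of this statistic agree for $k<m$. For $k\ge m$, they give $(k,t)$ the probabilities $\frac12(\mu'_k\pm t\nu'_k)$. Using $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$ and (7), their squared Hellinger distance is at most
$$2\sum_{k\ge m}(\nu'_k)^2/\mu'_k\le\frac2{n\log n}.$$
The laws of all $n$ rows are therefore within total variation distance $\sqrt{2/\log n}$.

*The targets are separated.* Let $U_t=u_tu_t^\top/d$ and $\bar t=\frac1n\sum_it_i$. Then
$$\Theta=\tfrac12(U_1+U_{-1})+\tfrac{\bar t}2(U_1-U_{-1}),\qquad 1-1/d\le\|U_1-U_{-1}\|\le1.$$
Since $\mathbb E_\pm\bar t=\pm\nu'(\mathcal P)$, the means $\Theta_\pm=\mathbb E_\pm\Theta$ are at distance $\Delta=(1-o(1))E$.

By Chebyshev's inequality, $|\bar t-\mathbb E_\pm\bar t|\le n^{-1/4}$ except with probability $n^{-1/2}$. On this event, $\|\Theta-\Theta_\pm\|\le n^{-1/4}$. Also $\Theta$ has $m$ nonzero eigenvalues, each $\frac12+o(1)$, so $M\in\mathcal M_m(1/4)$.

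For any estimator, put $f_\pm=\min\{\Delta,\|\widetilde\Theta-\Theta_\pm\|\}$. Since $f_++f_-\ge\Delta$,
$$\mathbb E_+f_++\mathbb E_-f_-\ge\Delta\big(1-\sqrt{2/\log n}\big).$$
Each term on the left is at most the estimator's worst-case risk plus $n^{-1/4}+n^{-1/2}$. The lemma follows. ∎

### B.3 Proof of Lemma 4.3: Upper Bound

In this subsection and the next, write $\theta=\theta_\ell$. The function $J$ is concave and nondecreasing, with $J(0)=0$. From $x^2/2\le\psi(x)\le x^2$ on $[0,1]$, we get $\theta\le2\sqrt{C\ell}$ and $\theta\to\infty$. Concavity also gives
$$|\theta_{\ell'}-\theta_\ell|\le\theta_\ell\,|\ell'-\ell|/\ell\le2\sqrt C\,|\ell'-\ell|/\sqrt\ell.\tag{8}$$

For any interval $\mathcal P=[p_0,p_{\max}]$, define
$$z(\zeta)=\frac{p_{\max}+p_0}2-\frac{p_{\max}-p_0}4\Big(\zeta+\frac1\zeta\Big),\qquad b=e^{-s_0}=\frac{\sqrt{p_{\max}}-\sqrt{p_0}}{\sqrt{p_{\max}}+\sqrt{p_0}}.$$
This map sends the punctured closed unit disc onto $\mathbb C$, and the unit circle onto $\mathcal P$. It has a simple zero at $b$. If $g$ has degree at most $L$, the maximum principle for $\zeta^Lg(z(\zeta))$ gives
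$$|g(z(\zeta))|\le e^{Ls}\|g\|_{\mathcal P}\qquad\text{for }|\zeta|=e^{-s},\ s\ge0.\tag{9}$$

Now take $p_{\max}=1$, so that $s_0=2\sqrt{C/d}+O(d^{-3/2})$. On $|\zeta|=e^{-s}$ we have $|z-p_0|+|z-1|=(1-p_0)\cosh s$, and hence
$$(1-2p_0)\cosh s\le|z|+|1-z|\le\cosh s.\tag{10}$$

**Lemma B.1.** *Let $p_0<1/2$ and $0<\tau<1$. If $g=\sum_ka_k\beta_k$ has degree at most $L\le(1-\tau)d$, then for $k\ge1$,*
$$|a_k|\le\sqrt{\pi/\tau}\,(1-2p_0)^{-d}\exp\Big(d\,\psi\Big(\frac L{(1-\tau)d}\Big)\Big)\|g\|_{\mathcal P}.$$

*Proof.* Since $a_d=g(1)$, assume $0<k<d$. Put $q=k/d$, $\chi=1-q+qe^{i\phi}$ and $z=qe^{i\phi}/\chi$. Then $\chi^dg(z)=\sum_ja_j\beta_j(q)e^{ij\phi}$, so
$$|a_k|\beta_k(q)\le\frac1{2\pi}\int_{-\pi}^\pi|\chi|^d|g(z)|\,d\phi.$$
We have $|z|+|1-z|=1/|\chi|$. Thus (9), (10) and the definition of $\psi$ give
$$|\chi|^{(1-\tau)d}|g(z)|\le(1-2p_0)^{-d}\exp\Big(d\,\psi\Big(\frac L{(1-\tau)d}\Big)\Big)\|g\|_{\mathcal P}.$$
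Next, $|\chi|^2=1-4q(1-q)\sin^2(\phi/2)\le\exp(-4q(1-q)\phi^2/\pi^2)$, so
$$\frac1{2\pi}\int_{-\pi}^\pi|\chi|^{\tau d}\,d\phi\le\sqrt{\frac\pi{8\tau dq(1-q)}}.$$
Finally, $\beta_k(k/d)\ge(8dq(1-q))^{-1/2}$ (MacWilliams and Sloane, 1977, Chapter 10, Lemma 7). Combining these bounds proves the lemma. ∎

Set
$$L_*=dJ(\ell/(2d)),\qquad \tau=\frac{\log\ell}\ell,\qquad L=\lfloor(1-\tau)(1-4\tau)L_*\rfloor.$$
Since $\tau\theta\to0$ and $s_0\to0$, we have $Ls_0=\theta+o(1)$. By convexity,
$$d\,\psi\Big(\frac L{(1-\tau)d}\Big)\le(1-4\tau)\frac\ell2=\frac\ell2-2\log\ell.$$

Suppose $g$ has degree at most $L$ and $p^m$ divides $1-g$. The weights $w_k=1-a_k$ are admissible, and $B(w)=\|g\|_{\mathcal P}$. As $(1-2p_0)^{-d}=O(1)$, Lemma B.1 gives
$$\mathcal E_m(e^{-\ell/2})\le(1+o(1))\|g\|_{\mathcal P}+e^{-\ell/2}.$$
The last term is $o(e^{-\theta})$, so it remains to construct $g$.

*The case $m=1$.* Let $U(\zeta)=\zeta^L+\zeta^{-L}$, and define $g(z(\zeta))=U(\zeta)/U(b)$. Then $g(0)=1$ and $\|g\|_{\mathcal P}=(2+o(1))e^{-\theta}$.

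*The case $m=2$.* Define
$$Q(\zeta)=\frac{1-b\zeta}{\zeta-b}(\zeta^L-b^L)=(1-b\zeta)\sum_{j=0}^{L-1}b^{L-1-j}\zeta^j,\qquad H(\zeta)=Q(\zeta)+Q(1/\zeta).$$
Then $H$ is a polynomial of degree at most $L$ in $z$, and $|H|\le2(1+b^L)$ on the unit circle.

The sum formula gives $Q(b)=O(\theta b^L)$ and $Q'(b)=O(L\theta b^L)$. Also
$$Q(1/\zeta)=\frac{\zeta-b}{1-b\zeta}(\zeta^{-L}-b^L),\qquad 1-b^2=(2+o(1))\frac\theta L.$$
It follows that
$$H(b)=O(\theta e^{-\theta}),\qquad H'(b)=(1+o(1))\frac{Le^\theta}{2\theta},\qquad U'(b)=-(1+o(1))Le^\theta.$$
Put $c=-U'(b)/H'(b)=(2+o(1))\theta$, and define
$$g(z(\zeta))=\frac{U(\zeta)+cH(\zeta)}{U(b)+cH(b)}.$$
Then $g(0)=1$, $g'(0)=0$ and $\|g\|_{\mathcal P}\le(4+o(1))\theta e^{-\theta}$. ∎

### B.4 Proof of Lemma 4.3: Lower Bound

Fix admissible weights, and abbreviate $h=h_w$, $B=B(w)$ and $V=V(w)$. Keep $L_*$ and $\tau$ as above, but now let $L=\lceil(1+4\tau)L_*\rceil$. Again $Ls_0=\theta+o(1)$.

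*A bound on a smaller circle.* We have $d\,\psi(L/d)\ge\ell/2+2\log\ell$. If $L_*<d$, this follows from convexity. If $L_*=d$, the left side is infinite. Hence some $s>0$ satisfies
$$e^{-Ls}\cosh^ds\le e^{-\ell/2}/\ell.\tag{11}$$
In particular $Ls\ge\ell/2$, and so $s/s_0\to\infty$.

For $|\zeta|=e^{-s}$, put $z=z(\zeta)$ and $q=|z|/(|z|+|1-z|)$. The triangle inequality gives $|z-p_0|\ge\frac12(1-p_0)(\cosh s-1)$. By (10),
$$q\ge\frac{1-p_0}2\Big(1-\frac1{\cosh s}\Big)-p_0\ge\frac{1-p_0}6\min(s^2,1)-p_0.$$
This eventually exceeds $p_0$, because $s^2/p_0\to\infty$ and $p_0\to0$. Thus $q\in\mathcal P$, and
$$|h(z)|\le(|z|+|1-z|)^d\sum_k|w_k|\beta_k(q)\le V\cosh^ds.\tag{12}$$

*A test function.* With $L'=\lfloor L/2\rfloor$, define
$$W=\zeta^L\Big(\frac{1-b\zeta}{\zeta-b}\Big)^{m-1},\qquad W_0=W\,\frac{1-(b/\zeta)^{L'}}{1+2b^{L'}},\qquad \Lambda=W+\frac{W_0^3}{1-W_0^2}.$$
On the unit circle, $|W|=1$, $|W_0|<1$ and $|W-W_0|\le3b^{L'}=o(1)$. The function $W_0$ is a polynomial divisible by $\zeta^{L-L'}$, so $|W_0|\le|\zeta|^{L/2}$ in the disc. Therefore $\Lambda$ is holomorphic on the closed disc, apart from a simple pole at $b$ when $m=2$.

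On $|\zeta|=e^{-s}$,
$$\Big|\frac{1-b\zeta}{\zeta-b}\Big|\le\frac{\sinh((s+s_0)/2)}{\sinh((s-s_0)/2)}=1+o(1),\qquad\text{so}\qquad|\Lambda|\le2e^{-Ls}.\tag{13}$$

Let
$$\kappa(\zeta)=\frac{1-b^2}{(\zeta-b)(1-b\zeta)}.$$
On the unit circle, $\kappa\,d\zeta/(2\pi i)$ is the Poisson probability measure $\omega$ at $b$. On the smaller circle, Cauchy–Schwarz gives
$$\frac1{2\pi}\oint_{|\zeta|=e^{-s}}|\kappa|\,|d\zeta|\le\frac{\sinh s_0}{\sqrt{\sinh(s-s_0)\sinh(s+s_0)}}\le1.\tag{14}$$
For a real polynomial $f$, put
$$\mathcal L(f)=\int f(z(\zeta))\,2\operatorname{Re}\Lambda\,d\omega=\operatorname{Re}\frac1{\pi i}\oint_{|\zeta|=1}f(z(\zeta))\,\Lambda\,\kappa\,d\zeta.$$
We need three properties of $\mathcal L$.

*(i) Its norm is at most $1+o(1)$.* With $F=(1+W_0)/(1-W_0)$, we have
$$2\Lambda=2(W-W_0)+\tfrac12(F-1/F).$$
Both $F$ and $1/F$ are holomorphic with positive real part. By the Poisson formula and $W_0(b)\to0$,
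$$\int|2\operatorname{Re}\Lambda|\,d\omega\le o(1)+\tfrac12\big(F(b)+1/F(b)\big)=1+o(1).$$
Thus $|\mathcal L(1-h)|\le(1+o(1))B$.

*(ii) It nearly annihilates $h$.* The function $h(z(\zeta))$ vanishes to order at least $m$ at $b$, which cancels the pole of $\Lambda\kappa$. Move the contour to $|\zeta|=e^{-s}$. By (11)–(14),
$$|\mathcal L(h)|\le4Ve^{-\ell/2}/\ell.$$

*(iii) Its value at $1$ is explicit.* For $f=1$, the only pole in the disc is $b$. The residue of $W\kappa$ is $b^L$ for $m=1$ and $(1-b^2)Lb^{L-1}$ for $m=2$. The rest of $\Lambda$ contributes $O(b^{3L/2})$. Hence
$$\mathcal L(1)=(2+o(1))(2\theta)^{m-1}e^{-\theta}.$$

By (i) and (ii),
$$\mathcal L(1)=\mathcal L(1-h)+\mathcal L(h)\le(1+o(1))\big(B+e^{-\ell/2}V\big).$$
The $o(1)$ terms do not depend on $w$, so (iii) completes the proof. ∎

### B.5 Completing the Proof

Return to $\theta=\theta_{\log n}$. By (8), changing $\ell=\log n$ by $O(\log\log n)$ changes $\theta_\ell$ by $o(1)$. Changing it by $O(\sqrt{\log n})$ changes $\theta_\ell$ by $O(1)$. Also, every fixed negative power of $n$ is $o(e^{-\theta})$.

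The lower bound now follows from Lemmas 4.2 and 4.3 with $m=2$.

For the upper bound, use Lemma 4.1 with $r_1=\lceil\log n\rceil$ and $r_2=r_1\lceil e^{2\theta}\rceil$. By Lemma 4.3,
$$\mathcal E_2(\eta)=(4+o(1))\theta e^{-\theta},\qquad \mathcal E_2(\eta')=O(\theta e^{-\theta}).$$
Since $r_1\to\infty$ and $r_2^{-1/2}=o(e^{-\theta})$, the risk is at most $(2+o(1))\theta e^{-\theta}+O(\sqrt\rho)$.

For $M\in\mathcal M_r(\sigma)$, take instead $r_1=r_2=r$, $w'=0$ and $P_1=P_2=P$ from Lemma 3.1. The last term of (6) vanishes, and the first has norm at most $2\|P-\Pi\|$. By (5) and Lemma 3.1, the risk is at most $\frac12\mathcal E_2(10r/\sqrt n)+O(\rho)$.

Finally, if $d\le n^{1-\gamma}$, then $\sqrt\rho=o(e^{-\theta})$. ∎

## C Proof of Theorem 3.4

The class $\mathcal D$ contains $\mathcal M_1(1/4)$. Lemmas 4.2 and 4.3 with $m=1$ give the lower bound.

For the upper bound, take $P$ from Lemma 3.1 and put $\delta=\|P-\Pi\|$. Let $E_1,\dots,E_q$ be a Frobenius-orthonormal basis of the symmetric matrices supported on the range of $P$, so $q\le r^2$. Choose a diagonal $D_a$ with $\|D_a\|\le K$ that minimizes $\|P(D_a-E_a)P\|$.

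Replacing $P$ by $\Pi$ changes this objective by at most $2(K+1)\delta$. Assumption 3.3 therefore gives
$$\|\Pi(D_a-E_a)\Pi\|\le4(K+1)\delta.\tag{15}$$

If $N_i\ge1$, draw a uniform observed column $j$ of row $i$ and put
$$Z_i=M_{ij}^2\sum_a(D_a)_{jj}E_a.$$
Otherwise put $Z_i=0$. In both cases, $\|Z_i\|_F\le Kr$.

Condition as in B.1. For a row with $\xi_i=1$, given any value $N_i\ge1$, the mean of $Z_i$ is $\sum_a\langle D_a,X_i\rangle E_a$. On the other hand, $PX_iP=\sum_a\langle E_a,X_i\rangle E_a$. Since $X_i=\Pi X_i\Pi$ has nuclear norm at most one, (15) shows that these differ by at most $4r(K+1)\delta$ in Frobenius norm.

For weights with $w_0=0$ and $B(w)\le1$, set
$$\widetilde\Theta=\frac2n\sum_i\xi_iw_{N_i}Z_i+\tfrac12(1-\alpha_w)P.$$
It deviates from its conditional mean by $O(V(w)/\sqrt n)$ in expectation. Since $|h_w|\le2$ on $\mathcal P$, replacing the mean of each $Z_i$ by $PX_iP$ costs $O(\delta)$. The result is the conditional mean analyzed in B.1, with $P_1=P_2=P$. Therefore, for a constant $c$,
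$$\mathbb E\|\widetilde\Theta-\Theta\|\le\tfrac12\big(B(w)+cV(w)/\sqrt n\big)+O(\mathbb E\delta).$$
Choose $w$ to attain $\mathcal E_1(c/\sqrt n)$. Lemmas 3.1 and 4.3 bound the risk by $(1+o(1))e^{-\theta}$. ∎

*Random spans.* Let the span be the column space of a $d\times r$ standard Gaussian matrix $G$ with rows $g_j$. For a symmetric $r\times r$ matrix $H$, put $D_{jj}=g_j^\top Hg_j/\|g_j\|^2$, so that $\|D\|\le\|H\|$.

By the law of large numbers, the linear map $H\mapsto G^\top DG/d$ converges to a map with quadratic form $\mathbb E[(g^\top Hg)^2/\|g\|^2]$, which is positive definite. Also $\|G\|^2/d\to1$. With probability tending to one, we can therefore solve $G^\top DG=G^\top AG$ with $\|H\|\le K(r)$ for every symmetric $A$ with $\|A\|\le1$. This is Assumption 3.3.

## D Proof of Theorem 4.4

Use $z(\zeta)$ and $b=e^{-s_0}$ from B.3 with $p_{\max}=C'/d$. We first show that, as $\ell\to\infty$ with $d\ge\ell/2$,
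$$\log\mathcal E_m(e^{-\ell/2})=-(s_0+o(1))\,\ell/\log\ell,\qquad m=1,2.\tag{16}$$
Since $\mathcal E_1\le\mathcal E_2$, it suffices to bound $\mathcal E_1$ from below and $\mathcal E_2$ from above.

*Lower bound.* Let $w_0=0$ and $E=B(w)+e^{-\ell/2}V(w)$. We may assume $E\le1/2$, which gives $V(w)\ge1/2$. With $p=p_{\max}\le1/2$, Cauchy–Schwarz gives
$$|h_w(z)|^2\le V(w)^2\sum_k\frac{|\beta_k(z)|^2}{\beta_k(p)}=V(w)^2\Big(1+\frac{|z-p|^2}{p(1-p)}\Big)^d.$$
On $|\zeta|=e^{-s}$ we have $|z-p|\le pe^s$, and so
$$|1-h_w(z(\zeta))|\le3E\exp(\ell/2+C'e^{2s}).$$
The same function is at most $E$ on the unit circle and equals one at $b$. For $s>s_0$, Hadamard's three circles theorem yields
$$0\le\log E+\frac{s_0}s\Big(\frac\ell2+C'e^{2s}+\log3\Big).$$
Taking $e^{2s}=\ell/\log\ell$ proves the lower bound in (16).

*Upper bound.* Let $L=\lfloor\ell/\log\ell\rfloor$. Define $g_0(z(\zeta))=(\zeta^L+\zeta^{-L})/(b^L+b^{-L})$ and
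$$g(z)=\big(1-g_0'(0)z\big)g_0(z).$$
Then $g$ has degree at most $L+1\le d$, with $g(0)=1$ and $g'(0)=0$. Since $g_0'(0)=O(Ld)$, we have $\|g\|_{\mathcal P}=O(Le^{-s_0L})$.

Write $g=\sum_ka_k\beta_k$. Expand the function $x\mapsto a_{x_1+\dots+x_d}$ on $\{0,1\}^d$ in the products $\prod_{j\in A}(x_j-p)$, which are orthogonal under independent Bernoulli$(p)$ coordinates. By symmetry, a set of size $j$ has coefficient $g^{(j)}(p)/(j!\binom dj)$. Parseval's identity gives
$$\sum_ka_k^2\beta_k(p)=\sum_{j\le L+1}\frac{(p(1-p))^j}{\binom dj}\Big(\frac{g^{(j)}(p)}{j!}\Big)^2.$$

For $p\in\mathcal P$, Cauchy's estimate on a circle of radius $1/d$ and (9) give $|g^{(j)}(p)|/j!\le e^{O(L)}d^j$. As $\binom dj\ge(d/j)^j$, the sum is at most $e^{O(L)}L^L$. The weights $w_k=1-a_k$ therefore satisfy
$$e^{-\ell/2}V(w)\le\exp\big(-\tfrac12L\log\log\ell+O(L)\big)=o(e^{-s_0L}).$$
This proves (16).

The lower bound of the theorem follows from (16) and Lemma 4.2 with $m=1$. For the upper bound, use Lemma 4.1 with
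$$r_1=r_2=\lceil\exp(2s_0\log n/\log\log n)\rceil=n^{o(1)}.$$
Then (16) applies to $\mathcal E_2(\eta)$ with $\ell=(1-o(1))\log n$. The remaining terms are $O(r_1^{-1/2}+\sqrt\rho)$, which is within the claimed bound. ∎
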